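\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calX}{\mathcal{X}}

\title{Greedy-GQ with Variance Reduction:\\ A Short Finite-Time Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
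VR-Greedy-GQ is an off-policy control algorithm that applies SVRG to both
time-scales of Greedy-GQ. Ma, Chen, Zhou and Zou (2021) bounded its convergence
rate under linear function approximation and Markovian sampling, and deduced a
sample complexity of $\calO(\epsilon^{-2})$. Their proof rests on a recursively
tuned Lyapunov function, five conditions on the learning rates and eight
technical lemmas. We give a proof that consists of three linear inequalities
among three numbers. It keeps only one of the five conditions, and it shows that
the learning-rate terms in the error floor of the original bound can be removed
once they fall below a constant. The original proof tacitly assumes that the two
projections in the algorithm do not interfere with the updates. We account for
them by an explicit term, which is zero under that assumption, and we show by
example that the bound is false in general without it.
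\end{abstract}

\section{Introduction}

Off-policy reinforcement learning (RL) seeks a good policy from data collected
under a different one. When values are approximated linearly, classical methods
such as Q-learning can diverge on such data \citep{baird}. Greedy-GQ \citep{maei}
avoids this by descending a nonconvex objective $J$, the mean squared projected
Bellman error. It updates the parameter $\theta$ with a learning rate
$\eta_\theta$, and an auxiliary vector $\omega$, which is needed to estimate
$\nabla J$, with a second learning rate $\eta_\omega$.

\citet{ma} combined both updates with the SVRG scheme of \citet{johnson} and named
the result VR-Greedy-GQ. Their main theorem (Theorem~4.5 there) states that after
$T$ epochs of length $M$, the output $\theta_{\rm out}$ satisfies
\begin{equation}\label{eq:original}
\EE\|\nabla J(\theta_{\rm out})\|^2
=\calO\Big(\frac1{\eta_\theta TM}+\frac{\kappa}{T}+\kappa^2+\frac1M\Big),
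\qquad\text{where}\quad \kappa:=\eta_\omega+\frac{\eta_\theta^2}{\eta_\omega^2}.
\end{equation}
In their proof, the distance from the iterate to the SVRG reference point enters
the estimates for both time-scales. It is cancelled by a Lyapunov function whose
weights solve a backward recursion. This suggests a first question.
\begin{itemize}
\item {\em Q1: Is there a direct proof of \eqref{eq:original} in which nothing has
to be tuned?}
\end{itemize}
The bound also contains a term $\kappa^2$ that does not decay with $T$ or $M$, and
it shows no effect of the projections that the algorithm performs at every step.
\begin{itemize}
\item {\em Q2: Is the term $\kappa^2$ necessary, and can the projections be
ignored?}
\end{itemize}
The answer to Q1 is yes, and the answer to both parts of Q2 is no.

\subsection{Our Contributions}

We prove \eqref{eq:original} by relating three numbers: the mean squared gradient
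$A$, the tracking error $Z$ of $\omega$, and the second moment $W$ of the update.
We measure $Z$ and $W$ by their \emph{maxima} within each epoch, and we keep $W$ as
an unknown until the last step. With these choices no Lyapunov weights are needed,
one tracking bound replaces two, and one second-moment bound serves both
time-scales. A single uniform estimate replaces the four lemmas on Markovian
noise. We also save space by not writing out constants, but the reductions just
listed are independent of that. The proof is elementary and quotes no lemma from
earlier work.

The only condition on the learning rates is $\eta_\theta M\le1$. When $\kappa$ is
below a constant, the same argument removes both terms of \eqref{eq:original} that
contain $\kappa$.

One correction to the statement is unavoidable. The proof of \citet{ma} computes as
if the projection of $\theta$ were never active and the target $\omega^*(\theta)$ of
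the auxiliary vector always lay in the projection ball. Their stated hypotheses
imply neither property, and \eqref{eq:original} can fail when either is violated
(Section~\ref{sec:examples}). Our theorem holds under their stated hypotheses and
carries an additional term $p$. This term vanishes whenever the two properties
hold, and also under a condition that can be checked before running the algorithm.

\subsection{Related Work}

\textbf{Greedy-GQ.} \citet{wangzou} gave the first finite-time analysis, with
sample complexity $\widetilde\calO(\epsilon^{-3})$. \citet{xuliang} obtained
$\calO(\epsilon^{-2})$ for a mini-batch version, and \citet{wangzhouzou} obtained
$\widetilde\calO(\epsilon^{-2})$ for the single-sample and nested-loop versions.
These algorithms have no reference point and do not resample a batch, so their
analyses do not give \eqref{eq:original}. We know of no proof of
\eqref{eq:original} other than that of \citet{ma}, which is the closest work to
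ours. Our one-step tracking and descent inequalities are standard in this
literature. So is the idea of bounding the tracking error by a small multiple of
the squared gradient and absorbing it.

\textbf{Nonconvex SVRG.} The Lyapunov function of \citet{ma} has the form used by
\citet{reddi}, and our one-step inequality for the distance to the reference point
appears in both papers. For a single time-scale, \citet{allenzhu} and \citet{lili}
analyzed SVRG without such a function. The additional difficulty here is the
tracking error at the reference point.

\textbf{RL with variance reduction.} \citet{xuvrtd} analyzed variance-reduced TD
learning with Markovian batches, and the covariance computation in our
Lemma~\ref{lem:batch} is of the kind used there. \citet{mavrtdc} treated the linear
two time-scale TDC algorithm by successively refining preliminary bounds. We
follow them in allowing two different projection radii.

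\section{Preliminaries: Policy Optimization and Greedy-GQ}

We use the setting of \citet{ma} and most of their notation.

\subsection{Markov Decision Process and Sampling}

Consider a Markov decision process with finite state and action spaces $\calS$ and
$\calA$, transition kernel $\mathbf P$, rewards $r(s,a,s')\in[0,r_{\max}]$ and
discount factor $\gamma\in(0,1)$. A behavior policy $\pi_b$ generates one
trajectory, from an arbitrary initial state, with samples $x_i=(s_i,a_i,s_{i+1})$
in $\calX:=\calS\times\calA\times\calS$. Let $\mu$ be the stationary distribution of
the states. The stationary distribution of a sample is then
$\nu(s,a,s')=\mu(s)\pi_b(a|s)\mathbf P(s'|s,a)$.

\subsection{Greedy-GQ with Linear Function Approximation}

Given features $\phi_{s,a}\in\RR^d$, a parameter $\theta$ defines the action values
$Q_\theta(s,a)=\phi_{s,a}^\top\theta$ and a target policy $\pi_\theta$, for example
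the softmax of $Q_\theta$. For $x=(s,a,s')$, write $\phi_x=\phi_{s,a}$ and
\[
\overline V_{s'}(\theta)=\sum_{a'}\pi_\theta(a'|s')\,\phi_{s',a'}^\top\theta,\qquad
\widehat\phi_x(\theta)=\nabla\overline V_{s'}(\theta),\qquad
\delta_x(\theta)=r(x)+\gamma\overline V_{s'}(\theta)-\phi_x^\top\theta .
\]
Put $C=\EE_\nu[\phi_x\phi_x^\top]$ and
$\omega^*(\theta)=C^{-1}\EE_\nu[\delta_x(\theta)\phi_x]$. The projection of the
Bellman error of $Q_\theta$ onto the span of the features is
$\phi^\top\omega^*(\theta)$, so the mean squared projected Bellman error is
\[
J(\theta)=\tfrac12\,\omega^*(\theta)^\top C\,\omega^*(\theta).
\]
On a sample $x$, Greedy-GQ moves $\theta$ and $\omega$ against the directions
\[
G_x(\theta,\omega)=-\delta_x(\theta)\phi_x+\gamma(\omega^\top\phi_x)\widehat\phi_x(\theta),
\qquad
H_x(\theta,\omega)=\big(\phi_x^\top\omega-\delta_x(\theta)\big)\phi_x .
\]
We stack the two time-scales as $w=(\theta,\omega)$ and $F_x=(G_x,H_x)$, and write
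$F=(G,H)=\EE_\nu F_x$.

\section{Greedy-GQ with Variance Reduction}

Let $\Theta$ and $\Omega$ be the closed Euclidean balls about the origin with radii
$R_\theta,R_\omega>0$, and let $\Pi_\Theta,\Pi_\Omega$ be the projections onto them.
Epoch $m$ uses the samples with indices in $\calB_m=\{(m-1)M,\dots,mM-1\}$ and their
average $F^{(m)}=\frac1M\sum_{i\in\calB_m}F_{x_i}$. The method of \citet{ma} is
Algorithm~\ref{alg} with $R_\theta=R_\omega=R$.

\begin{algorithm}[ht]
\textbf{Input:} $\eta_\theta,\eta_\omega>0$, integers $M,T\ge1$, and
$w_0^{(1)}\in\Theta\times\Omega$.

\For{$m=1,\dots,T$}{
\For{$t=0,\dots,M-1$}{
Draw $i\in\calB_m$ uniformly, independently of the trajectory and of earlier draws.

$f_t^{(m)}=\big(g_t^{(m)},h_t^{(m)}\big)
=F_{x_i}(w_t^{(m)})-F_{x_i}(w_0^{(m)})+F^{(m)}(w_0^{(m)})$.

$\theta_{t+1}^{(m)}=\Pi_\Theta\big(\theta_t^{(m)}-\eta_\theta g_t^{(m)}\big)$,\quad
$\omega_{t+1}^{(m)}=\Pi_\Omega\big(\omega_t^{(m)}-\eta_\omega h_t^{(m)}\big)$.
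}
Take $w_0^{(m+1)}=w_M^{(m)}$ as the next reference point.
}
\textbf{Output:} $\theta_{\rm out}=\theta_t^{(m)}$, with $(m,t)$ uniform on
$\{1,\dots,T\}\times\{0,\dots,M-1\}$.
\caption{VR-Greedy-GQ \citep{ma}}\label{alg}
\end{algorithm}

We drop the superscript $(m)$ on iterates and updates when the epoch is fixed. The
next definition records the two ways in which a projection can work against the
algorithm.

\begin{definition}[Obstructed epochs]\label{def:obstructed}
Let $n_t=\theta_{t+1}-(\theta_t-\eta_\theta g_t)$ be the correction made by
$\Pi_\Theta$. An epoch is \emph{obstructed} if, for some $0\le t<M$,
\[
\langle\nabla J(\theta_{t+1}),n_t\rangle>0\qquad\text{or}\qquad
\omega^*(\theta_t)\notin\Omega .
\]
Let $I_m$ be the indicator that epoch $m$ is obstructed, and let
$p=\frac1T\sum_{m=1}^T\EE I_m$.
\end{definition}

\section{Finite-Time Analysis of VR-Greedy-GQ}

The four assumptions below are those of \citet{ma}.

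\begin{assumption}[Feature boundedness]\label{ass:first}
Every feature vector has norm at most $1$.
\end{assumption}

\begin{assumption}[Policy smoothness]\label{ass:policy}
For each $(s,a)$, the function $\theta\mapsto\pi_\theta(a|s)$ is $k_1$-Lipschitz and
has a $k_2$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Problem solvability]
The smallest eigenvalue $\lambda$ of $C$ is positive.
\end{assumption}

\begin{assumption}[Geometric uniform ergodicity]\label{ass:last}
For some $\Lambda>0$ and $\rho\in(0,1)$, we have
$d_{\rm TV}\big(\PP(s_t\in\cdot\,|\,s_0=s),\mu\big)\le\Lambda\rho^t$ for all
$s\in\calS$ and $t\ge1$.
\end{assumption}

Throughout, a \emph{constant} depends only on the problem and the radii, and never
on $\eta_\theta$, $\eta_\omega$, $M$ or $T$.

\begin{theorem}[Finite-time convergence]\label{thm:main}
Under Assumptions~\ref{ass:first}--\ref{ass:last}, run Algorithm~\ref{alg} with
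$\eta_\theta M\le1$, and let $\kappa=\eta_\omega+\eta_\theta^2/\eta_\omega^2$. Then
\begin{equation}\label{eq:main}
\EE\|\nabla J(\theta_{\rm out})\|^2
=\calO\Big(\frac1{\eta_\theta TM}+\kappa^2+\frac1M+p\Big).
\end{equation}
Moreover, there is a constant $\kappa_0>0$ such that the term $\kappa^2$ can be
omitted whenever $\kappa\le\kappa_0$.
\end{theorem}

\textbf{Recovering the original theorem.} One of the five conditions of \citet{ma}
is $(3+16L_1)\eta_\theta\le1/M$, where $L_1$ is a Lipschitz constant. It implies
$\eta_\theta M\le1$, so all their parameter choices are covered. Their descent
inequality (Appendix~B there) and their Lemma~E.10 use
$\theta_{t+1}-\theta_t=-\eta_\theta g_t$, that is, $n_t=0$. Their Lemmas~D.7 and~D.8
use that projecting $\omega$ does not increase its distance to $\omega^*$, which
presupposes $\omega^*(\theta_t)\in\Omega$. In that setting $p=0$, and \eqref{eq:main}
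implies \eqref{eq:original}.

\textbf{A checkable condition.} We also have $p=0$, however often the projections
are active, if
\begin{equation}\label{eq:radii}
R_\omega\ge\frac{r_{\max}+2R_\theta}{\lambda}\qquad\text{and}\qquad
\langle\nabla J(\theta),\theta\rangle\ge0\ \text{ whenever }\|\theta\|=R_\theta .
\end{equation}
Indeed, $\|\omega^*(\theta)\|\le(r_{\max}+2R_\theta)/\lambda$ on $\Theta$. Also, if
$n_t\ne0$, then $\|\theta_{t+1}\|=R_\theta$ and $n_t$ is a negative multiple of
$\theta_{t+1}$.

\textbf{Constants.} As in \citet{ma}, the constants can be chosen to depend only on
the radii and on $r_{\max},|\calA|,k_1,k_2,\lambda,\Lambda,\rho$. The number of states
enters our proof only through Lemma~\ref{lem:batch}, and Appendix~\ref{app:free}
removes it from there.

\begin{corollary}[Sample complexity]\label{cor}
In the setting of Theorem~\ref{thm:main}, suppose that $p=0$. Fix $c\in(0,1]$, let
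$\eta_\theta=c/M$, and let either $\eta_\omega=\eta_\theta^{2/3}$ or
$\eta_\omega=\kappa_0/2$. Then, for $\epsilon\in(0,1)$, the accuracy
$\EE\|\nabla J(\theta_{\rm out})\|^2\le\epsilon$ is reached with
$T,M=\calO(\epsilon^{-1})$, and hence with $TM=\calO(\epsilon^{-2})$ samples.
\end{corollary}

The first choice of $\eta_\omega$ is that of \citet{ma}. The second shows that the
fast learning rate need not shrink with $\epsilon$.

\section{Sketch of the Technical Proof}

The complete proof is in Appendix~\ref{app:main}. Let
$z_t=\omega_t-\omega^*(\theta_t)$, and for epoch $m$ define
\begin{equation}\label{eq:three}
A_m=\frac1M\sum_{t=0}^{M-1}\EE\|\nabla J(\theta_t)\|^2,\qquad
Z_m=\max_{0\le t<M}\EE\|z_t\|^2,\qquad
W_m=\max_{0\le t<M}\EE\|f_t\|^2 .
\end{equation}
Let $A,Z,W$ be their averages over $m=1,\dots,T$, so that
$A=\EE\|\nabla J(\theta_{\rm out})\|^2$. Put
$\Delta=\frac1{\eta_\theta TM}+\frac1M+p$, and write $u\lesssim v$ if $u$ is at most a
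constant times $v$.

\textbf{Step 1:} The fast update contracts toward $\omega^*$, which gives
$Z\lesssim\Delta+\kappa W$.

\textbf{Step 2:} The slow update descends $J$, which gives
$A\lesssim\Delta+Z+\kappa W$.

\textbf{Step 3:} Variance reduction gives $W\lesssim\Delta+A+Z$. The distance to the
reference point appears in this step only, so there is nothing to cancel.

\textbf{Step 4:} Hence $A+Z\lesssim\Delta+\kappa(A+Z)$, and $A\lesssim\Delta$ for small
$\kappa$. For all other $\kappa$, the bound \eqref{eq:main} holds because $\nabla J$
is bounded.

The maxima in \eqref{eq:three} are what allow this system to close. The size of an
update depends on the tracking error at the reference point. That is a single
iterate, which a time average does not control. \citet{ma} therefore prove a
second, cruder tracking bound for the reference points, and their term $\kappa^2$
comes from it. The maximum $Z_m$ covers the reference point and the inner iterates
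together. In exchange, Step~3 must bound the \emph{largest} second moment by the
\emph{average} squared gradient. This is easy, because all updates in an epoch are
perturbations of the same vector $F^{(m)}(w_0)$.

\section{Examples}\label{sec:examples}

We show that neither clause of Definition~\ref{def:obstructed} can be dropped. This
section is not used in the proof of the theorem.

Take one state, two actions with scalar features $1$ and $-1$, a constant reward
$r\ge0$, and $\gamma=0.9$. The behavior policy always plays the first action, and the
target policy is the softmax $\pi_\theta(a)\propto e^{\phi_a\theta}$.
Assumptions~\ref{ass:first}--\ref{ass:last} hold with $C=1$. All samples coincide, so
$f_t=F(w_t)$, and
\[
\omega^*(\theta)=\delta(\theta)=r+\gamma\theta\tanh\theta-\theta,\qquad
J(\theta)=\tfrac12\delta(\theta)^2 .
\]
With $\tau=\gamma(\tanh1+\cosh^{-2}1)\approx1.063$, we have
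\[
G(1,\omega)=\tau\omega-\delta(1),\qquad H(1,\omega)=\omega-\delta(1),\qquad
J'(1)=(\tau-1)\,\delta(1).
\]
Since $\delta'(0)=-1$ and $\delta'(1)=\tau-1>0$, the function $J$ has a stationary
point in $(0,1)$. Thus every radius $R\ge1$ meets the requirement of \citet{ma} that
the ball contain one.

\textbf{Obstruction of $\theta$.} Let $r=0$ and $R_\theta=R_\omega=1$, and start at
$(1,\delta(1))$, where $\delta(1)\approx-0.315$. Then $H=0$ and $G=J'(1)<0$. Every
step pushes $\theta$ outward and is undone by $\Pi_\Theta$, while
$\omega^*(\theta_t)\in\Omega$ throughout.

\textbf{Obstruction of $\omega$.} Let $R_\theta=R_\omega=2$, choose $r\approx2.44$ so
that $\delta(1)=2\tau$, and start at $(1,2)$. Then $G=0$ and $H=2-2\tau<0$. Every step
pushes $\omega$ outward and is undone by $\Pi_\Omega$, while $n_t=0$ throughout.

In both cases the iterates never move, so
$\EE\|\nabla J(\theta_{\rm out})\|^2=J'(1)^2>0$ for all $\eta_\theta,\eta_\omega,M,T$.
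Yet the right side of \eqref{eq:original} tends to zero for $\eta_\theta=c/M$,
$\eta_\omega=\eta_\theta^{2/3}$ and $T=M\to\infty$. For small $c$ and large $M$, this
choice satisfies all five conditions of \citet{ma}.

\section{Conclusion}

The finite-time bound for VR-Greedy-GQ follows from one inequality each for
tracking, descent and variance reduction, once the tracking error and the update
size are measured by their maxima within an epoch. The argument also removes the
learning rates from the error floor and makes the effect of the projections
explicit. It uses Greedy-GQ only through the properties in
Lemma~\ref{lem:regular}, so it applies to other two time-scale methods that have
them.

\appendix

\section{Filtration and Notation}

Fix an epoch $m$. Let $\bar f_t=(\bar g_t,\bar h_t)$ be the conditional mean of $f_t$
given the whole trajectory and all indices drawn before iteration $t$ of this epoch.
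These data determine $w_0,\dots,w_t$, and the next index is uniform on $\calB_m$.
Hence $\bar f_t=F^{(m)}(w_t)$. Define
\[
\calE_m=\sup_{w\in\Theta\times\Omega}\|F^{(m)}(w)-F(w)\|,\qquad
b_m=\frac1M+\EE I_m .
\]
The average of $b_m$ over the epochs is at most $\Delta$.

The proof uses two routine facts, both proved in Appendix~\ref{app:lemmas}. By
Lemma~\ref{lem:regular}, the maps $J,\nabla J,\omega^*,F_x$ are bounded and
Lipschitz, so that $\|f_t\|,\|z_t\|\lesssim1$, and
\begin{equation}\label{eq:means}
\|\bar g_t-\nabla J(\theta_t)\|\lesssim\|z_t\|+\calE_m,\qquad
\|\bar h_t-Cz_t\|\le\calE_m .
\end{equation}
By Lemma~\ref{lem:batch}, $\EE\calE_m^2\lesssim1/M\le b_m$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In Steps 1--3 we assume $\kappa\le1$, which implies
$\eta_\theta\le\eta_\omega\le\kappa\le1$.

\medskip\noindent\textbf{Step 1: Bounding the tracking error.}
Let $y_t=\omega_{t+1}-\omega^*(\theta_t)$. Then
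\[
\|y_t\|^2\le\|z_t-\eta_\omega h_t\|^2+\calO(\eta_\omega I_m).
\]
If $\omega^*(\theta_t)\in\Omega$, this holds because $\Pi_\Omega$ is nonexpansive.
Otherwise $I_m=1$, all the vectors are bounded, and $\Pi_\Omega$ moves its argument by
at most $\eta_\omega\|h_t\|\lesssim\eta_\omega$.

By \eqref{eq:means},
$2\langle z_t,\bar h_t\rangle\ge2\lambda\|z_t\|^2-2\|z_t\|\calE_m
\ge\lambda\|z_t\|^2-\calE_m^2/\lambda$. Put $\alpha=\lambda\eta_\omega/2$, which is at
most $1/2$ since $\lambda\le1$. Expanding the square gives
\[
\EE\|y_t\|^2\le(1-2\alpha)\,\EE\|z_t\|^2+\calO(\eta_\omega b_m+\eta_\omega^2W_m).
\]
As $\omega^*$ is Lipschitz, $\|z_{t+1}-y_t\|\lesssim\eta_\theta\|g_t\|$. Now apply
$\|u+v\|^2\le(1+\alpha)\|u\|^2+(1+\frac1\alpha)\|v\|^2$ and note that
$\eta_\omega^2+\eta_\theta^2/\eta_\omega=\eta_\omega\kappa$. We obtain
\[
\EE\|z_{t+1}\|^2\le(1-\alpha)\,\EE\|z_t\|^2+\alpha\ell_m ,
\]
where $\ell_m$ is a constant times $b_m+\kappa W_m$, and so does not depend on $t$.

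Let $e_m=\EE\|z_0^{(m)}\|^2$ and $\sigma=1-(1-\alpha)^M$. Iterating over the epoch
gives $Z_m\le e_m+\ell_m$ and $e_{m+1}\le(1-\sigma)e_m+\sigma\ell_m$. Together these
yield
\[
Z_m\le\frac{e_m-e_{m+1}}{\sigma}+2\ell_m .
\]
Since $(1-\alpha)^M\le1/(1+\alpha M)$, we have
$\frac1\sigma\le1+\frac1{\alpha M}\lesssim\frac1{\eta_\theta M}$, using
$\eta_\theta M\le1$ and $\eta_\theta\le\eta_\omega$. Averaging over $m$ and
telescoping, we get
\begin{equation}\label{eq:Z}
Z\lesssim\Delta+\kappa W .
\end{equation}

\medskip\noindent\textbf{Step 2: Bounding the gradient.}
We have $\theta_{t+1}-\theta_t=-\eta_\theta g_t+n_t$. Because $\theta_t\in\Theta$, both
$\theta_{t+1}-\theta_t$ and $n_t$ have norm at most $\eta_\theta\|g_t\|$. By
Definition~\ref{def:obstructed},
\[
\langle\nabla J(\theta_t),n_t\rangle
\le\langle\nabla J(\theta_{t+1}),n_t\rangle+\calO(\eta_\theta^2\|g_t\|^2)
\lesssim\eta_\theta I_m+\eta_\theta^2\|g_t\|^2 .
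\]
Use first the smoothness of $J$, and then
$2\langle u,v\rangle\ge\|u\|^2-\|v-u\|^2$ together with \eqref{eq:means}:
\begin{align*}
\EE J(\theta_{t+1})-\EE J(\theta_t)
&\le-\eta_\theta\,\EE\langle\nabla J(\theta_t),\bar g_t\rangle
+\calO(\eta_\theta b_m+\eta_\theta^2W_m)\\
&\le-\frac{\eta_\theta}2\,\EE\|\nabla J(\theta_t)\|^2
+\eta_\theta\,\calO(b_m+Z_m+\kappa W_m).
\end{align*}
Sum over all $TM$ iterations and divide by $\eta_\theta TM$. As $J$ is bounded,
\begin{equation}\label{eq:A}
A\lesssim\Delta+Z+\kappa W .
\end{equation}

\medskip\noindent\textbf{Step 3: Bounding the update.}
Let $U_m=b_m+A_m+Z_m$. By \eqref{eq:means},
$\frac1M\sum_{j<M}\EE\|\bar f_j\|^2\lesssim U_m$. Put
$D_t=\EE\|\theta_t-\theta_0\|^2$. Since $\theta_0\in\Theta$, $\Pi_\Theta$ is
nonexpansive and $\eta_\theta\le1/M$,
\[
D_{t+1}\le D_t-2\eta_\theta\,\EE\langle\theta_t-\theta_0,\bar g_t\rangle+\calO(\eta_\theta^2)
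\le\Big(1+\frac1M\Big)D_t+\frac1M\,\EE\|\bar g_t\|^2+\calO\Big(\frac1{M^2}\Big).
\]
As $D_0=0$ and $(1+1/M)^M\le3$, it follows that $D_t\lesssim U_m$. The identity
$\omega_t-\omega_0=z_t-z_0+\omega^*(\theta_t)-\omega^*(\theta_0)$ then gives
$\EE\|w_t-w_0\|^2\lesssim U_m$ for all $t<M$.

Let $x$ be the sample drawn at iteration $t$. For \emph{every} $j<M$,
\[
f_t=\bar f_j+\big[F^{(m)}(w_0)-F^{(m)}(w_j)\big]+\big[F_x(w_t)-F_x(w_0)\big].
\]
By Lipschitz continuity, both brackets have second moment $\lesssim U_m$. Hence
$\EE\|f_t\|^2\lesssim\EE\|\bar f_j\|^2+U_m$. Averaging over $j$ gives
$W_m\lesssim U_m$, and so
\begin{equation}\label{eq:W}
W\lesssim\Delta+A+Z .
\end{equation}

\medskip\noindent\textbf{Step 4: Solving the three inequalities.}
By \eqref{eq:Z}, \eqref{eq:A} and \eqref{eq:W}, there is a constant $K\ge1$ such that
\[
A+Z\le K\Delta+K\kappa\,(A+Z)\qquad\text{whenever }\kappa\le1 .
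\]
Let $\kappa_0=1/(2K)$. If $\kappa\le\kappa_0$, then $A\le2K\Delta$, which is
\eqref{eq:main} without the term $\kappa^2$. If $\kappa>\kappa_0$, then
$A\lesssim1\le\kappa^2/\kappa_0^2$ because $\nabla J$ is bounded on $\Theta$. Thus
\eqref{eq:main} holds in both cases. \qed

\section{Proof of Corollary~\ref{cor}}

The two choices give $\kappa=2(c/M)^{2/3}$ and
$\kappa=\kappa_0/2+4c^2/(\kappa_0M)^2$, respectively. In either case
$\kappa\le\kappa_0$ once $M$ exceeds a constant. Theorem~\ref{thm:main} then gives
the bound $\calO(\frac1{cT}+\frac1M)$, which is at most $\epsilon$ for suitable
$T,M=\calO(\epsilon^{-1})$. \qed

\section{Technical Lemmas}\label{app:lemmas}

\begin{lemma}[Regularity]\label{lem:regular}
On $\Theta\times\Omega$, the maps $J,\nabla J,\omega^*$ and $F_x$ are bounded and
Lipschitz, uniformly in $x$. With $z=\omega-\omega^*(\theta)$, we have
$\|G(\theta,\omega)-\nabla J(\theta)\|\lesssim\|z\|$ and $H(\theta,\omega)=Cz$.
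\end{lemma}

\begin{proof}
Since $\nabla\delta_x=\gamma\widehat\phi_x-\phi_x$, differentiation gives
$\nabla J=\EE_\nu[(\gamma\widehat\phi_x-\phi_x)\phi_x^\top]\,\omega^*$. Using
$\EE_\nu[\delta_x\phi_x]=C\omega^*$, we find
$G-\nabla J=\gamma\,\EE_\nu[\widehat\phi_x\phi_x^\top]\,z$ and $H=Cz$. Each map in the
statement, and also $\widehat\phi_x$, is built from $\theta$, $\omega$, $\pi_\theta$,
$\nabla\pi_\theta$ and bounded coefficients by sums, products and averages. These
ingredients are bounded and Lipschitz on $\Theta\times\Omega$ by
Assumption~\ref{ass:policy}, and the three operations preserve both properties.
\end{proof}

The inner iterates depend on the entire batch through $F^{(m)}(w_0)$. A mixing
estimate for a fixed parameter therefore cannot simply be evaluated at $\theta_t$, as
is done in Lemmas~D.3 and~D.6 of \citet{ma}. The next bound is uniform in the
parameter and avoids this issue.

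\begin{lemma}[Batch error]\label{lem:batch}
For every $m$, we have $\EE\calE_m^2\lesssim1/M$.
\end{lemma}

\begin{proof}
We may take $\Lambda\ge1$, so that Assumption~\ref{ass:last} also holds for $t=0$.
Let $Y_i=\mathbf 1_{x_i}-\nu\in\RR^{\calX}$, where $\mathbf 1_x$ is the indicator
vector of $x$. Then $\|Y_i\|_\infty\le1$ and $\|Y_i\|^2\le2$. For $i<j$, the law of
$x_j$ given $x_i$ is within total variation distance $\Lambda\rho^{j-i-1}$ of $\nu$,
so $\EE\langle Y_i,Y_j\rangle\le2\Lambda\rho^{j-i-1}$. Thus
$\bar Y=\frac1M\sum_{i\in\calB_m}Y_i$ satisfies
$\EE\|\bar Y\|^2\le\frac1M\big(2+\frac{4\Lambda}{1-\rho}\big)$. Finally,
$F^{(m)}-F=\sum_{x\in\calX}\bar Y(x)F_x$ and the maps $F_x$ are bounded, so
$\calE_m\lesssim\|\bar Y\|$.
\end{proof}

\section{Other Supporting Lemmas}\label{app:free}

The last inequality above hides a factor $|\calX|^{1/2}$. This appendix is needed
only to make the constants independent of the number of states. It combines the
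martingale decomposition used by \citet{glynn} with the classical device of bounding
a supremum by a Sobolev norm. We use two textbook inequalities.
\begin{itemize}
\item \emph{Azuma--Hoeffding.} If $N$ is a sum of $M$ martingale differences, each
bounded by $B$ in absolute value, then $\PP(|N|\ge y)\le2e^{-y^2/(2MB^2)}$ for all
$y>0$.
\item \emph{Morrey} \citep[Theorem~4.12]{adams}. Let $\mathcal K\subset\RR^n$ be compact
and convex with nonempty interior, and let $q>n$. Every Lipschitz function $\psi$ on
$\mathcal K$ satisfies
$\sup_{\mathcal K}|\psi|^q\le c_{\mathcal K,q}\int_{\mathcal K}(|\psi|^q+\|\nabla\psi\|^q)$.
\end{itemize}

\begin{lemma}
The constant in Lemma~\ref{lem:batch} can be chosen to depend only on the radii and on
$r_{\max},|\calA|,k_1,k_2,\lambda,\Lambda,\rho$.
\end{lemma}

\begin{proof}
Since $d\lambda\le\operatorname{tr}C\le1$, dependence on $d$ is allowed. Let $q=2d+1$.
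For $v:\calX\to[-1,1]$, put
\[
S(v)=\frac1M\sum_{i\in\calB_m}v(x_i)-\EE_\nu v,\qquad
u(x)=\sum_{j\ge0}\big(\EE[v(x_j)\,|\,x_0=x]-\EE_\nu v\big).
\]
Then $|u|\le2+2\Lambda/(1-\rho)$ and
$v(x_i)-\EE_\nu v=u(x_i)-\EE[u(x_{i+1})\,|\,x_i]$. So, up to two bounded boundary
terms, $MS(v)$ is the sum of the $M$ bounded martingale differences
$u(x_{i+1})-\EE[u(x_{i+1})\,|\,x_i]$. Integrating the Azuma--Hoeffding tail gives
$\EE|S(v)|^q\lesssim M^{-q/2}$.

Let $\psi$ be a coordinate of $F^{(m)}-F$. At almost every $w\in\Theta\times\Omega$,
the finitely many Lipschitz maps $F_x$ are all differentiable. At such a point,
$\psi(w)$ and each partial derivative of $\psi$ equal a constant times $S(v)$ for some
deterministic $v:\calX\to[-1,1]$. That constant comes from Lemma~\ref{lem:regular} and
does not involve $|\calS|$. Morrey's inequality on $\Theta\times\Omega\subset\RR^{2d}$
and Tonelli's theorem now give $\EE\sup|\psi|^q\lesssim M^{-q/2}$. By Jensen's
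inequality, $\EE\sup|\psi|^2\lesssim1/M$. Summing over the $2d$ coordinates completes
the proof.
\end{proof}

\end{document}
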